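# Order-Optimal Linear Protocols for Robust Consensus on Directed Graphs under Input Constraints or Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to graph-independent constants, the controller gain that linear agents need for exponential consensus under a common linear protocol on a fixed directed graph. Each input channel may have its own time-varying nonlinearity in a sector $[\delta_1,\delta_2]$ with $\delta_1>0$. First, a protocol with one local state per input is shown to achieve any rate allowed by stabilizability, with graph-independent overshoot and gain $O(1/\sigma)$. Here $\sigma$ is the second smallest singular value of the Laplacian of a strongly connected graph, in its stationary weighted norm, or the maximum-norm analogue for a graph with a spanning tree. In the maximum norm, the result persists under saturation on a graph-independent region. Next, if the agents have a mode slower than the required rate, every common linear protocol with this rate and overshoot needs gain of order $1/\sigma$ on every graph, even without uncertainty. Finally, for single integrators on a directed cycle of length $N$ and any $\delta_1<\delta_2$, static feedback needs gain $e^{\Theta(N)}$, whereas the proposed protocol needs $\Theta(N)$.

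## 1 Introduction

Consensus protocols for multi-agent systems (MASs) act through actuators that saturate and whose gains differ between agents and drift in time. A designer needs to know whether consensus survives these effects, and how much feedback gain it requires as the network grows.

For ideal actuators, a coupling gain inversely proportional to the smallest real part of a nonzero Laplacian eigenvalue gives consensus on any directed graph with a spanning tree [2]. Robust designs exist for additive dynamic perturbations [3], Lur'e agents [4] and matching uncertainties [5]. Time-varying sector-bounded inputs were recently treated on undirected graphs in [6]. These works use small-gain or quadratic Lyapunov arguments. For single integrators, the maximum principle gives consensus under very general time-varying weights [7]. Convergence can, however, be exponentially slow when the graph switches [8].

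Our starting point is the work of Nguyen, Narikiyo and Kawanishi [1]. They model input constraints and uncertainties by a separate sector nonlinearity in each channel, and obtain static gains from low-dimensional linear matrix inequalities. Their conditions cover undirected graphs and directed cycles, and they leave other directed networks for future work. Even on cycles the method has a size limit. For single integrators, its modal inequality forces $(\delta_2-\delta_1)/(\delta_2+\delta_1)<\sin(\pi/N)$. For their sector $[0.7,1.2]$ this fails once $N\ge12$.

This paper makes three contributions.

1. We give a design for general linear agents, every directed graph with a spanning tree, and every sector with $\delta_1>0$ (Theorem 1). Agents exchange no controller states. The graph enters only through a gap $\sigma$, which for undirected graphs in the mean-square norm is the algebraic connectivity. The gain is $O(1/\sigma)$ and the overshoot is graph-independent. The maximum-norm version tolerates saturation on a graph-independent region (Theorem 2).
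2. When the agents have a mode slower than the required rate, the order $1/\sigma$ is optimal on each individual graph, among common linear protocols with the prescribed rate and overshoot (Theorem 3). Input uncertainty therefore costs only a graph-independent factor.
3. For first-order agents with static feedback on a strongly connected graph, we bound the worst-case rate in terms of the sector, the gap and the nonreciprocity of the graph (Theorem 4). The loss in this bound is exponential, and directed cycles attain it up to the constant in the exponent.

Several ingredients come from earlier work. Chatterjee [9] showed that the singular-value gap governs time averages of a time-homogeneous Markov chain; see also [10]. Node memory is a known way to accelerate nominal averaging [11], and our filter resembles Halpern's anchoring [12] with a moving anchor. The use of two norms follows the pattern of Harris' theorem [13]. One step for Theorem 4 uses the test-function method of Donsker and Varadhan [14], and our nonreciprocity is a nodewise form of the pseudo-entropy production in [15]. The step that handles the uncertainty is Lemma 1, an entrywise comparison between the time-averaged uncertain flow and the nominal resolvent.

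The notation is as follows. The vector of ones is $\mathbf 1$, and $\otimes$ is the Kronecker product. Inequalities and absolute values are entrywise, while $\succ$ and $\prec$ denote definiteness. A stochastic matrix is nonnegative with unit row sums. For a matrix $F$ acting on one agent, $\|F\|$ is the largest absolute row sum. On stacked vectors, $Fx$ means $(I_N\otimes F)x$ and $\mathcal Lx$ means $(\mathcal L\otimes I)x$.

## 2 Problem Setting

### 2.1 Graph Theory

The graph $\mathcal G$ has $N\ge2$ nodes and weights $a_{ij}\ge0$, with $a_{ij}>0$ when agent $i$ measures agent $j$. Its Laplacian is given by $(\mathcal Lv)_i=\sum_ja_{ij}(v_i-v_j)$. If $\mathcal G$ has a spanning tree, the kernel of $\mathcal L$ is spanned by $\mathbf 1$. If $\mathcal G$ is strongly connected, there is a unique positive probability vector $\mu$ with $\mu^T\mathcal L=0$. It is uniform for balanced graphs.

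We use the norms $\|v\|_\infty=\max_i|v_i|$ and, for strongly connected graphs, $\|v\|_2=(\sum_i\mu_iv_i^2)^{1/2}$. For $p\in\{2,\infty\}$, define the *disagreement* and the *gap* by

$$[v]_p=\min_{c\in\mathbb R}\|v-c\mathbf 1\|_p,\qquad \sigma_p=\min_{[v]_p=1}\|\mathcal Lv\|_p>0 .$$

The minimizing $c$ is the mean $\mu^Tv$ or the midrange, so $|c|\le\|v\|_p$. The number $\sigma_2$ is the second smallest singular value of $\mathcal L$ in the weighted norm. On the unweighted directed cycle, $\sigma_2=2\sin(\pi/N)$ and $\sigma_\infty=2/\lfloor N/2\rfloor$. We drop the index $p$ when it is fixed.

For a stacked vector $x\in\mathbb R^{Nn}$, let $[x]$ be the largest disagreement of its $n$ coordinate vectors in $\mathbb R^N$. Then $[Fx]\le\|F\|\,[x]$.

For $\alpha>0$, let
$$R_\alpha=\alpha(\alpha I+\mathcal L)^{-1}=\int_0^\infty\alpha e^{-\alpha t}e^{-\mathcal Lt}\,dt .$$
This matrix is stochastic, preserves $\mu^T$, and satisfies $\mathcal LR_\alpha=\alpha(I-R_\alpha)$. Hence

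$$\|R_\alpha v\|_p\le\|v\|_p,\qquad [R_\alpha v]\le\frac{2\alpha}{\sigma}[v]. \tag{1}$$

### 2.2 Problem Description

The agents are

$$\dot x_i=Ax_i+Bu_i,\qquad u_{i,l}=f_{i,l}(t,z_{i,l}),\quad l=1,\dots,m, \tag{2}$$

with state $x_i\in\mathbb R^n$ and command $z_i\in\mathbb R^m$. Agent $i$ measures only $e_i=\sum_ja_{ij}(x_i-x_j)$. Fix a required rate $r>0$ and assume the following.

- **A1:** $(A+rI,B)$ is stabilizable and $B$ has full column rank.
- **A2:** Either $p=\infty$ and $\mathcal G$ has a spanning tree, or $p=2$ and $\mathcal G$ is strongly connected.

The rank condition can be met by giving redundant channels the command zero. The functions $f_{i,l}$ are unknown, measurable in $t$ and continuous in $z$. Let $0<\delta_1\le\delta_2$ and $\rho=\delta_2/\delta_1$. We consider two classes.

- **Input uncertainty:**
$$\delta_1|z|\le \operatorname{sgn}(z)f_{i,l}(t,z)\le\delta_2|z|. \tag{3}$$
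- **Input constraint with uncertainty:** for some $\bar u>0$,
$$\min\{\delta_1|z|,\bar u\}\le \operatorname{sgn}(z)f_{i,l}(t,z)\le\delta_2|z|. \tag{4}$$

Class (4) includes unequal and asymmetric saturations with levels at least $\bar u$. All statements below apply to every absolutely continuous solution.

**Definition 1.** A solution reaches *$(M,r)$-consensus* if $[x(t)]\le Me^{-rt}[x(0)]$ for all $t\ge0$.

**Definition 2.** A *common linear protocol* has the form

$$z_i(t)=K_0(t)e_i(t)+K_1(t)e_i(0)+\int_0^tK_2(t,\tau)e_i(\tau)\,d\tau ,$$

with continuous matrices that are the same for all agents. They may depend on the whole graph. The *gain* of the protocol is
$$G=\sup_t\Big(\|K_0(t)\|+\|K_1(t)\|+\int_0^t\|K_2(t,\tau)\|\,d\tau\Big).$$

This covers static feedback and linear dynamic controllers of any order, initialized at zero or linearly from the first measurement.

- **Design problem:** Find a common linear protocol that achieves $(M,r)$-consensus for all admissible nonlinearities, with $M$ independent of the graph and with gain of the least possible order.

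## 3 Robust Consensus Analysis and Design with Optimal Gain

### 3.1 Design under Input Uncertainties

By A1 there is $P\succ0$ with $PA+A^TP+2rP-PBB^TP\prec0$. This is an $n\times n$ linear matrix inequality in $P^{-1}$. Put
$$H=(B^TPB)^{-1}B^TP,\qquad \Pi=I-BH.$$
Then $HB=I$, and $\Pi$ projects onto $\ker H$. For nonzero $w\in\ker H$ we have $w^TP\Pi Aw=w^TPAw<-r\,w^TPw$. The following constant is therefore finite:

$$C_0=\max\Big\{1,\ r,\ \|H\|,\ \|HA\|,\ \sup_{t\ge0}e^{rt}\|e^{\Pi At}\Pi\|,\ \|B\|+\int_0^\infty e^{rt}\|e^{\Pi At}\Pi AB\|\,dt\Big\}.$$

We propose the control law

$$
\begin{aligned}
\dot\zeta_i&=HAe_i-k\zeta_i+\omega(He_i-\zeta_i),\qquad \zeta_i(0)=He_i(0),\\
z_i&=g(\zeta_i-He_i).
\end{aligned}\tag{5}
$$

The state $\zeta_i\in\mathbb R^m$ is a reference for $He_i$. It is driven toward zero at rate $k$ and toward the measurement at rate $\omega$. For $k\ge1$, variation of constants shows that (5) is a common linear protocol with gain at most $2C_0g$.

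**Theorem 1.** *Assume A1 and A2, and choose*

$$k=120\rho^2C_0^2,\qquad \omega=960\rho^3k,\qquad g\ge\frac{12\rho\,\omega}{\delta_1\sigma_p}. \tag{6}$$

*Then, for all nonlinearities satisfying (3) and all initial states, the MAS (2) with the law (5) reaches $(M,r)$-consensus with $M=200\rho^3C_0^2$.*

The proof uses two lemmas about the system

$$\dot v=-D(t)\mathcal Lv, \tag{7}$$

where $D(t)$ is measurable and diagonal, with diagonal entries in $[1,\rho]$. If $D$ is given only on a half-line, extend it by $I$. The transition matrix $\Phi(t,\tau)$ is stochastic for $t\ge\tau$. Define

$$Q_\alpha(t,\tau)=\int_{-\infty}^\tau\alpha e^{-\alpha(t-\tau')}\Phi(t,\tau')\,d\tau',\qquad Q_\alpha(t)=Q_\alpha(t,t).$$

The row sums of $Q_\alpha(t,\tau)$ equal $e^{-\alpha(t-\tau)}$.

**Lemma 1.** *For all $\alpha>0$ and $\tau\le t$,*

$$\rho^{-1}R_\alpha\le Q_\alpha(t)\le\rho R_{\alpha/\rho},\qquad [Q_\alpha(t,\tau)v]\le2\rho e^{-\alpha(t-\tau)/2}[v].$$

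**Proof.** Write $Q=Q_\alpha(t)$ and
$$W=\int_{-\infty}^t\alpha e^{-\alpha(t-\tau)}\Phi(t,\tau)D(\tau)\,d\tau,$$
so that $Q\le W\le\rho Q$. We have $\partial_\tau\Phi(t,\tau)=\Phi(t,\tau)D(\tau)\mathcal L$. Integrating $\partial_\tau\big(e^{-\alpha(t-\tau)}\Phi(t,\tau)\big)$ gives $I=Q+\alpha^{-1}W\mathcal L$. Thus, for every $b>0$,

$$W=(\alpha I-\alpha Q+bW)(bI+\mathcal L)^{-1},$$

and the inverse is nonnegative. Taking $b=\alpha$ gives $W\ge R_\alpha$. Taking $b=\alpha/\rho$ gives $W\le\rho R_{\alpha/\rho}$. This proves the first claim.

Next,
$$0\le Q_\alpha(t,\tau)\le2e^{-\alpha(t-\tau)/2}Q_{\alpha/2}(t)\le2\rho e^{-\alpha(t-\tau)/2}R_{\alpha/(2\rho)}.$$
The second claim follows from (1), because $Q_\alpha(t,\tau)$ maps $\mathbf 1$ to a multiple of $\mathbf 1$. ∎

To turn this comparison into a contraction, introduce the seminorm

$$[v]_*=\inf\{\|b\|_\infty+3\rho\|h\|_p:\ v=c\mathbf 1+b+h\}.$$

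It satisfies $[v]\le[v]_*\le3\rho[v]$, and it equals $[v]$ when $p=\infty$. We extend it to stacked vectors by taking the maximum over coordinates.

**Lemma 2.** *If $\alpha\le\sigma/(12\rho)$, then $[Q_\alpha(t)v]_*\le\big(1-\frac1{2\rho}\big)[v]_*$.*

**Proof.** Let $v=c\mathbf 1+b+h$ and $Q=Q_\alpha(t)$. The matrix $Q-\rho^{-1}R_\alpha$ is nonnegative with row sums $1-\rho^{-1}$. By (1),

$$[Qb]_*\le(1-\rho^{-1})\|b\|_\infty+3[R_\alpha b]\le\Big(1-\frac1{2\rho}\Big)\|b\|_\infty .$$

Also by (1), $R_{\alpha/\rho}|h|=c'\mathbf 1+\xi$ with $|c'|\le\|h\|_p$ and $\|\xi\|_p\le\|h\|_p/(6\rho^2)$. Lemma 1 gives $|Qh|\le\rho\|h\|_p\mathbf 1+\rho|\xi|$. Split $Qh$ into its truncation at the levels $\pm\rho\|h\|_p$ and a remainder. This yields

$$[Qh]_*\le\rho\|h\|_p+3\rho^2\|\xi\|_p\le\tfrac12\cdot3\rho\|h\|_p .$$

Add the two bounds and take the infimum over decompositions. ∎

**Proof of Theorem 1.** Given a solution, define $s_i\in\mathbb R^m$ by

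$$\dot s_i=HAx_i-ks_i+\omega(Hx_i-s_i),\qquad s_i(0)=Hx_i(0).$$

By linearity, $\zeta=\mathcal Ls$. Put $\beta=k/\omega$ and $v=(Hx-s)/\beta$. Then $v(0)=0$ and

$$z=-g\beta\mathcal Lv,\qquad \dot v=\beta^{-1}u+\omega(s-v),\qquad \dot s=k(v-s)+HAx. \tag{8}$$

Consider one input channel. By (3), along the solution $u=\delta_1D(t)z$ with $D$ as in (7). Apply the lemmas with $\alpha=\omega$ to the Laplacian $g\delta_1\mathcal L$, whose gap is at least $12\rho\omega$. Variation of constants and integration by parts give

$$
\begin{aligned}
v(t)&=\int_0^t\partial_\tau Q_\omega(t,\tau)\,s(\tau)\,d\tau\\
&=Q_\omega(t)s(t)-Q_\omega(t,0)s(0)-\int_0^tQ_\omega(t,\tau)\dot s(\tau)\,d\tau .
\end{aligned}
$$

Taking the maximum over channels, we obtain

$$[v(t)]_*\le\Big(1-\frac1{2\rho}\Big)[s(t)]_*+6\rho^2\Big(e^{-\omega t/2}[s(0)]+\int_0^te^{-\omega(t-\tau)/2}[\dot s(\tau)]\,d\tau\Big). \tag{9}$$

The rest of the proof uses the nonlinearities only through (9).

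Fix $T>0$. Let $S$, $V$, $X$ be the suprema over $[0,T]$ of $e^{rt}[s]_*$, $e^{rt}[v]_*$, $e^{rt}[x]$. Put $x_0=[x(0)]$ and $Y=S+V+C_0X/k$. By (8), $e^{rt}[\dot s]\le kY$. Since $\omega\ge4r$, inequality (9) gives

$$V\le\Big(1-\frac1{2\rho}\Big)S+6\rho^2C_0x_0+24\rho^2\beta Y. \tag{10}$$

Since $r/k\le1/(4\rho)$, variation of constants in the last equation of (8) gives

$$\Big(1-\frac1{4\rho}\Big)S\le3\rho C_0x_0+V+3\rho C_0X/k. \tag{11}$$

The vector $w=\Pi x$ satisfies $\dot w=\Pi Aw+\Pi AB\,Hx$. Moreover $x=w+BHx$ and $Hx=s+\beta v$. The definition of $C_0$ therefore gives

$$X\le C_0(x_0+Y). \tag{12}$$

Let $E=9\rho^2C_0x_0+24\rho^2\beta Y+3\rho C_0X/k$. From (10) and (11), $S\le4\rho E$ and $V\le S+E$. Hence $Y\le10\rho E$. Substituting (6) and (12),

$$Y\le90\rho^3C_0x_0+\tfrac14Y+\tfrac14(x_0+Y).$$

Consequently,

$$Y\le181\rho^3C_0x_0. \tag{13}$$

Now (12) gives $X\le Mx_0$. Since $T$ is arbitrary, the theorem follows. ∎

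**Remark 1.** Only the scalar $g$ depends on the graph, and a lower bound on $\sigma$ suffices to choose it. For a balanced graph, $\sigma_2$ is at least the second eigenvalue of $(\mathcal L+\mathcal L^T)/2$. One controller thus serves all balanced graphs for which that eigenvalue exceeds a given positive number, whatever their sizes and degrees.

**Remark 2.** The initialization in (5) matters only for the overshoot. Another initial value adds a term proportional to $e^{-(k+\omega)t}$ to $z$. This adds a term $O(e^{-\omega t})$ to (9), so the rate $r$ is retained.

### 3.2 Design under Input Constraints

The gain $g$ is large on poorly connected graphs, so the actuators may saturate. The guaranteed region nevertheless does not shrink.

**Theorem 2.** *Assume A1 and A2 with $p=\infty$, and take $k,\omega,g,M$ as in Theorem 1. For all nonlinearities satisfying (4), the law (5) achieves $(M,r)$-consensus whenever $[x(0)]_\infty\le\bar u/(2kM)$.*

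**Proof.** We show that (9) holds on every interval $[0,T]$ on which

$$2k[s(t)]\le\rho\bar u. \tag{14}$$

First let $z,z^0$ be scalars with $\delta_1|z^0|\le\bar u$. Any value $f(t,z)$ allowed by (4) can be written as

$$f(t,z)=d\,z^0+d'(z-z^0),\qquad d\in[\delta_1,\delta_2],\quad d'\in[0,\delta_2]. \tag{15}$$

Indeed, the upper and lower envelopes of (4) are nondecreasing and $\delta_2$-Lipschitz. At $z^0$ they bound the interval with endpoints $\delta_1z^0$ and $\delta_2z^0$. It suffices to let $dz^0$ be the point of that interval nearest to $f(t,z)$.

Now fix a channel in (8), and put
$$R=R_{\omega/(g\delta_1)},\qquad y=v-\rho^{-1}Rs,\qquad z^0=-g\beta\rho^{-1}\mathcal LRs=-\frac{k}{\rho\delta_1}(s-Rs).$$
By (14), $\delta_1\|z^0\|_\infty\le\bar u$. Also $z-z^0=-g\beta\mathcal Ly$. Apply (15) at each node, with $D=\operatorname{diag}\{d_i/\delta_1\}$ and $D'=\operatorname{diag}\{d_i'\}$. Then (8) becomes

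$$\dot y=-gD'\mathcal Ly-\omega y+\omega\Gamma s-\rho^{-1}R\dot s,\qquad \Gamma=(I-\rho^{-1}D)+\rho^{-1}(D-I)R. \tag{16}$$

The matrix $\Gamma$ is nonnegative with row sums $1-\rho^{-1}$. The transition matrix of $-gD'\mathcal L$ is stochastic, so it does not increase $[\cdot]_\infty$. Using variation of constants and $[s(\tau)]\le[s(t)]+\int_\tau^t[\dot s]$, we obtain

$$[y(t)]\le(1-\rho^{-1})[s(t)]+e^{-\omega t}[s(0)]+\int_0^te^{-\omega(t-\tau)}[\dot s(\tau)]\,d\tau .$$

By (1) and (6), $[Rs]\le[s]/6$. Since $v=y+\rho^{-1}Rs$, inequality (9) follows.

Condition (14) holds strictly at $t=0$. As long as it holds, (13) gives $2k[s]\le\frac{181}{200}\bar u$. By continuity it holds for all time, and (12) completes the proof. ∎

**Remark 3.** For a chain of $n$ integrators, the substitution $\tilde x_{i,j}(t)=\lambda^{n-j+1}x_{i,j}(t/\lambda)$ preserves the dynamics and the class (4). Taking $\lambda$ small makes the design semi-global, with rate $\lambda r$. The required $\lambda$ does not depend on the graph.

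### 3.3 Optimality on Every Graph

**Theorem 3.** *Assume A1 and A2, let $M\ge1$, and suppose that $A$ has an eigenvalue with real part greater than $-r$. There is $c>0$, depending only on $A,B,r,M$, with the following properties.*

*(a) If a common linear protocol achieves $(M,r)$-consensus from all initial states for the known linear actuators $u=\delta_1z$, then its gain satisfies $G\ge c/(\delta_1\sigma_p)$.*

*(b) If any control law with $|u_{i,l}|\le\bar u$ achieves $(M,r)$-consensus whenever $[x(0)]\le\varrho$, then $\varrho\le\bar u/(cM)$.*

**Proof.** Choose $T>0$ with $\|e^{AT}\|\ge2Me^{-rT}$. Choose $q\in\mathbb R^n$ with $\|q\|_\infty=1$ that attains this norm. Put
$$c=e^{-rT}\Big/\int_0^T\|e^{A\tau}B\|\,d\tau .$$
Take $v\in\mathbb R^N$ with $[v]=1$ and $\|\mathcal Lv\|_p=\sigma$, and let $x(0)=\varrho\,v\otimes q$ with $\varrho>0$.

The free response at time $T$ has disagreement at least $2M\varrho e^{-rT}$, whereas $[x(T)]\le M\varrho e^{-rT}$. Variation of constants therefore gives

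$$\sup_{t\le T}[u(t)]\ge cM\varrho .$$

This proves (b).

In case (a), the closed loop is linear and commutes with $\mathcal L$. Hence $e=\mathcal Lx$ is itself a closed-loop solution, and $[e(t)]\le M[e(0)]\le M\varrho\sigma$. It follows that $[u(t)]\le\delta_1GM\varrho\sigma$, which proves (a). ∎

Under these hypotheses, and with $M$ as in Theorem 1, the least gain $G^\star$ that achieves $(M,r)$-consensus for the whole class (3) satisfies

$$\frac{c}{\delta_1\sigma_p}\le G^\star\le\frac{C\rho^6C_0^3}{\delta_1\sigma_p}$$

on every graph, where $C$ is an absolute constant. The radius in Theorem 2 is also optimal up to a graph-independent factor.

### 3.4 Static Feedback and Directed Cycles

We now examine the static law used in [1], for first-order agents $\dot x_i=ax_i+u_i$ with $z_i=-ge_i$ and $g>0$. Under (3), the solutions are $x(t)=e^{at}v(g\delta_1t)$, where $v$ solves (7). Their worst-case decay exponent is $g\delta_1\gamma-a$, where

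$$\gamma=\inf_{D,\,v(0)}\ \liminf_{t\to\infty}\ -t^{-1}\ln[v(t)].$$

If $r+a>0$, the least static gain with exponent $r$ is thus $(r+a)/(\delta_1\gamma)$.

For a strongly connected graph, put $q_{ij}=\mu_ia_{ij}$ and define the *nonreciprocity*

$$\nu=\max_i\frac1{\mu_i}\sum_{j:\,q_{ij}+q_{ji}>0}\frac{(q_{ij}-q_{ji})^2}{q_{ij}+q_{ji}} .$$

It vanishes for undirected graphs. It equals $2$ for unweighted directed cycles with $N\ge3$.

**Theorem 4.** *(a) There is an absolute constant $C$ such that every strongly connected graph satisfies*

$$\gamma\ge\sigma_2\exp\big(-C\rho^4(1+\nu/\sigma_2)\big).$$

*(b) Let $\rho>1$ and $\theta=(\rho-1)/(4\rho)$. On the unweighted directed cycle with $e^{\theta N/4}\ge512\,\theta^{-3}$,*

$$\gamma\le128\rho\,\theta^{-1}e^{-\theta N/4}.$$

*Hence $\gamma=e^{-\Theta(N)}$ on directed cycles for each fixed $\rho>1$.*

**Proof of (a).** Here $p=2$. Let $\langle\cdot,\cdot\rangle$ be the $\mu$-weighted inner product, and let $\mathcal L^*$ be the adjoint of $\mathcal L$. Since $\sum_jq_{ij}=\sum_jq_{ji}$,

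$$\mathcal E(y):=\langle y,\mathcal Ly\rangle=\tfrac14\sum_{i,j}(q_{ij}+q_{ji})(y_i-y_j)^2 .$$

Also $((\mathcal L-\mathcal L^*)y)_i=\mu_i^{-1}\sum_j(q_{ij}-q_{ji})(y_i-y_j)$. The Cauchy–Schwarz inequality gives $\|(\mathcal L-\mathcal L^*)y\|_2^2\le4\nu\mathcal E(y)$. Set

$$T=2^{16}\rho^2/\sigma,\qquad \ell=2\rho\nu+5/T,\qquad \Lambda=\nu+4\ell,\qquad \eta=e^{-3\rho\Lambda T}/(8\rho).$$

For a time interval $J$, define a seminorm on trajectories by

$$\mathcal N_J(v)=\inf\{b+128\rho\|h\|_2:\ |v(t)-c\mathbf 1|\le b\mathbf 1+h\ \text{ for all }t\in J\},$$

where $c\in\mathbb R$, $b\ge0$ and $h\ge0$ are constant in time. It dominates $[v(t)]$ on $J$. We will show that every solution of (7) satisfies

$$\mathcal N_{[2T,3T]}(v)\le(1-\eta/2)\,\mathcal N_{[-T,0]}(v). \tag{17}$$

*Step 1: a time at which $\mathcal Ly$ is small.* Let $y$ solve (7) with $\|y(0)\|_\infty<1$. This bound persists for $t\ge0$, so $\mathcal E(y)\le\|\mathcal Ly\|_2$. By Young's inequality,

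$$\dot{\mathcal E}=-2\langle\mathcal Ly,D\mathcal Ly\rangle+\langle(\mathcal L-\mathcal L^*)y,D\mathcal Ly\rangle\le-\|\mathcal Ly\|_2^2+\rho\nu\mathcal E .$$

If $\|\mathcal Ly\|_2>\ell$ throughout $[0,T]$, then $\dot{\mathcal E}\le-\frac12\max\{\ell,\mathcal E\}^2$ there. This would give
$$T\le\int_0^\infty\frac{2\,dE}{\max\{\ell,E\}^{2}}=\frac4\ell<T.$$
Hence $\|\mathcal Ly(t_0)\|_2\le\ell$ for some $t_0\in[0,T]$. Replacing $y$ by $-y$ if necessary, assume $\mu^Ty(t_0)\ge0$. Put $\psi=\mathbf 1+y(t_0)>0$.

*Step 2: a subsolution below $\psi$.* Maximize $\mu^T\varphi$ over the nonempty compact set
$$\{\varphi:\ (\min_i\psi_i)\mathbf 1\le\varphi\le\psi,\ \ \mathcal L\varphi\le\Lambda\varphi\}.$$
At a maximizer, $\varphi_i<\psi_i$ implies $(\mathcal L\varphi)_i=\Lambda\varphi_i$. Otherwise $\varphi_i$ could be increased, since this only relaxes the constraints at other nodes.

With $w=\psi-\varphi$, the arithmetic–geometric mean inequality gives

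$$
\begin{aligned}
\Lambda\|w\|_2^2&=\sum_{i,j}q_{ij}w_i^2\Big(1-\frac{\varphi_j}{\varphi_i}\Big)\\
&\le\sum_{i<j}\big(\sqrt{q_{ij}}\,w_i-\sqrt{q_{ji}}\,w_j\big)^2\le2\mathcal E(w)+\nu\|w\|_2^2 .
\end{aligned}
$$

The last step uses
$$(\sqrt q\,w_i-\sqrt{q'}\,w_j)^2\le(q+q')(w_i-w_j)^2+\frac{(q-q')^2}{q+q'}(w_i^2+w_j^2).$$
Moreover, $\mathcal E(w)=\langle\mathcal L\psi,w\rangle-\Lambda\langle\varphi,w\rangle\le\ell\|w\|_2$. Therefore $\|w\|_2\le\frac12$. We conclude that $\mu^T\varphi\ge\frac12$ and $0<\varphi\le2\cdot\mathbf 1$.

The function $e^{-\rho\Lambda(t-t_0)}\varphi$ is a subsolution of (7). Hence $\mathbf 1+y(\tau)\ge8\rho\eta\,\varphi$ for $\tau\in[T,3T]$.

*Step 3: spreading the lower bound.* Let $t\in[2T,3T]$ and $\alpha=8\rho/T$. For $\tau\in[t-T,t]$ we have $\mathbf 1+y(t)\ge8\rho\eta\,\Phi(t,\tau)\varphi$. Integrate against $\alpha e^{-\alpha(t-\tau)}$ and apply Lemma 1:

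$$\mathbf 1+y(t)\ge8\rho\eta\big(\rho^{-1}R_\alpha\varphi-2e^{-8\rho}\mathbf 1\big)\ge2\eta\mathbf 1-8\eta|\xi|,$$

where $\xi=R_\alpha\varphi-(\mu^T\varphi)\mathbf 1$. By (1), $\|\xi\|_2\le4\alpha/\sigma=2^{-11}/\rho$. Since $y\le\mathbf 1$, we get $|y(t)-\eta\mathbf 1|\le(1-\eta)\mathbf 1+8\eta|\xi|$. By homogeneity, every solution therefore satisfies

$$\mathcal N_{[2T,3T]}(y)\le(1-\eta/2)\|y(0)\|_\infty. \tag{18}$$

*Step 4: the remainder.* Suppose $|v-c\mathbf 1|\le b\mathbf 1+h$ on $[-T,0]$. For $t\ge0$, write $v-c\mathbf 1=y+\tilde y$ as a sum of two solutions, where $y(0)$ is the truncation of $v(0)-c\mathbf 1$ at $\pm b$.

For each $\tau\in[-T,0]$ we have $|v(0)-c\mathbf 1|\le b\mathbf 1+\Phi(0,\tau)h$. Hence $|\tilde y(t)|\le\Phi(t,\tau)h$. Integrate against $T^{-1}e^{-(t-\tau)/T}$, whose mass on $[-T,0]$ exceeds $1/32$ when $t\le3T$. Lemma 1 gives

$$|\tilde y(t)|\le32\rho R_{1/(\rho T)}h\qquad\text{for } t\in[2T,3T].$$

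By (1),
$$\mathcal N_{[2T,3T]}(\tilde y)\le\Big(32\rho+128\rho\,\frac{64}{\sigma T}\Big)\|h\|_2\le64\rho\|h\|_2.$$
Together with (18), this proves (17).

Finally, iterate (17) in time. Between the windows $[v]_\infty$ is nonincreasing, so $\gamma\ge\eta/(6T)$. Since $\Lambda T\le9\rho\nu T+20$, claim (a) follows. ∎

**Proof of (b).** The nonlinearities constructed below confine positive and negative relative errors to two packets. These travel around the cycle at equal speed, on opposite sides.

Index the nodes modulo $N$ and put $z_i=v_{i+1}-v_i$. Let $c=(1+\rho)/2$. Let $y_i^+(t)$ and $y_i^-(t)$ be the representatives in $[-N/2,N/2)$ of $i+ct$ and $i+ct+N/2$. Then $|y_i^+|+|y_i^-|=N/2$. Put $d_i^\pm=\rho$ if $y_i^\pm\ge0$, and $d_i^\pm=1$ otherwise. With $z^\pm=\max\{\pm z,0\}$, consider

$$\dot v_i=f_i:=d_i^+(t)z_i^+-d_i^-(t)z_i^- .$$

Every solution of this system solves (7) for some admissible $D$. Since $\dot z_i=f_{i+1}-f_i$, almost everywhere

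$$\tfrac{d}{dt}z_i^\pm\le d_{i+1}^\pm z_{i+1}^\pm-d_i^\pm z_i^\pm. \tag{19}$$

Let $W_i^\pm=e^{\theta|y_i^\pm|}$. Note that $\theta<1/4$ and $\rho-c=c-1=2\rho\theta$. Omitting the superscripts, the quantity $\dot W_i+d_i(W_{i-1}-W_i)$ is at most

- $\big(\theta c+\rho(e^{-\theta}-1)\big)W_i\le-\rho\theta^2W_i$ if $y_i\ge1$;
- $(-\theta c+e^\theta-1)W_i\le-\rho\theta^2W_i$ if $y_i<0$;
- $3\rho\theta W_i\le-\rho\theta^2W_i+8\rho\theta$ if $0\le y_i<1$.

By (19), the sum $\mathcal W=\sum_i(W_i^+z_i^++W_i^-z_i^-)$ satisfies

$$\dot{\mathcal W}\le-\rho\theta^2\mathcal W+8\rho\theta\sum_i|z_i| .$$

Let $F_i$ be the truncation of $N/4-|y_i^+|$ at $\pm1$. Put $\mathcal J=\sum_iF_iz_i$ and $\epsilon=2e^{-\theta N/4}$, so that $\epsilon\le\theta^3/256$. We have
$$\dot{\mathcal J}=\sum_i\big(\dot F_iz_i+(F_{i-1}-F_i)f_i\big).$$
Only nodes with $\big||y_i^+|-N/4\big|\le2$ contribute, and at these nodes $W_i^\pm\ge1/\epsilon$. Likewise, $F_i\ne\pm1$ implies $W_i^\pm\ge1/\epsilon$. Hence

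$$\dot{\mathcal J}\ge-2\rho\epsilon\mathcal W,\qquad \sum_i|z_i|\le\mathcal J+2\epsilon\mathcal W,\qquad \dot{\mathcal W}\le-\tfrac12\rho\theta^2\mathcal W+8\rho\theta\mathcal J .$$

Let $\kappa=8\epsilon/\theta^2$ and $U=\mathcal J-\kappa\mathcal W$. Since $8\theta\kappa^2\le2\epsilon$,

$$\dot U\ge2\rho\epsilon\mathcal W-8\rho\theta\kappa(U+\kappa\mathcal W)\ge-8\rho\theta\kappa\,U .$$

Start with $z_0=1$, $z_{\lfloor N/2\rfloor}=-1$ and all other $z_i=0$. Then $\mathcal J(0)=2$ and $\mathcal W(0)\le3$, so $U(0)>0$. Therefore

$$2N[v(t)]_\infty\ge\sum_i|z_i(t)|\ge U(0)e^{-8\rho\theta\kappa t}\qquad\text{for all }t\ge0 .$$

Since $8\rho\theta\kappa=128\rho\theta^{-1}e^{-\theta N/4}$, claim (b) follows. On the cycle, $\sigma_2\ge4/N$ and $\nu=2$, so (a) supplies the matching exponential order. ∎

**Remark 4.** Part (b) needs time variation, which the S-procedure argument of [1] also admits. For time-invariant $f_i$ with sector $[1,\rho]$ and $z=-\mathcal Lv$, the Popov function $\sum_i\mu_i\int_0^{z_i}f_i$ has derivative $-\mathcal E(f)$. Since $\mu^Tz=0$ implies $[f]_2\ge\|z\|_2$, the rate on the cycle is then at least $(1-\cos(2\pi/N))/\rho$.

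## 4 Numerical Example

Consider single integrators on a directed cycle of even length $N$, so that $\sigma_\infty=4/N$. We take the actuator data of [1]: gains in $[0.7,1.2]$ and inputs limited to $[-0.2,0.1]$. Thus $\rho=12/7$ and $\bar u=0.1$. The numbers below are analytical bounds.

### 4.1 Consensus under Input Constraints

For single integrators, $H=1$, and constants much smaller than (6) suffice on any graph with a spanning tree. Take
$$k=\omega=4\rho r,\qquad g\ge\frac{64\rho r}{\delta_1\sigma_\infty}.$$
By (1), the matrix $R$ in (16) contracts disagreement by a factor of at least $8$. While (14) holds, (8) and (16) give

$$\tfrac d{dt}[s]\le k\Big([y]-\big(1-\tfrac1{8\rho}\big)[s]\Big),\qquad \tfrac d{dt}[y]\le k\Big(\big(1-\tfrac3{4\rho}\big)[s]-\big(1-\tfrac1{8\rho}\big)[y]\Big).$$

The pair $\big(1,\,1-\frac3{8\rho}\big)e^{-rt}[x(0)]$ is a supersolution of this cooperative system, and it dominates $([s],[y])$ at $t=0$. Condition (14) therefore persists if $[x(0)]<\bar u/(8r)$. Since $x=s+y+\rho^{-1}Rs$, we obtain $(2,r)$-consensus on that region.

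On the cycle, $g=40rN$ suffices. It guarantees $[x(t)]_\infty\le2e^{-rt}[x(0)]_\infty$ whenever $[x(0)]_\infty<1/(80r)$, with saturation and time-varying gains acting together.

### 4.2 Consensus under Input Uncertainties

Without saturation the same bound is global. The gains needed for a fixed rate compare as follows.

| Protocol | Known linear actuators | Time-varying gains in $[0.7,1.2]$ |
|---|---|---|
| Static | $\Theta(N^2)$ | $e^{\Theta(N)}$ |
| Best common linear protocol with overshoot $2$ | $\Theta(N)$ | $\Theta(N)$, attained by (5) |

For $N=1000$, Theorem 4(b) shows that a static gain must exceed $10^8r$. The law (5) achieves the same rate with gain at most $8\times10^4r$.

## 5 Conclusion

For linear agents that need feedback to reach a prescribed rate, the gain required by common linear protocols with bounded overshoot is of order $1/\sigma$ on every directed graph with a spanning tree. A filter with one state per input attains this order under heterogeneous time-varying nonlinearities in any positive sector. In the maximum norm it also tolerates saturation on a region of optimal order. For first-order agents, static feedback can require exponentially more gain.

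The dependence on the sector ratio has not been optimized, and the lower bound in Theorem 3(a) does not cover nonlinear or agent-specific protocols. These questions, and the cost of static feedback for higher-order agents, are not settled here.
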